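# Lower Bounds and Algorithms for the All-Failures 2-Edge-Connectivity Augmentation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let G be a 3-edge-connected graph with n vertices, m edges and nonnegative weights, and let H be a 2-edge-connected spanning subgraph. The *all-failures problem* asks, for every edge e of H, for the minimum cost of making H − e 2-edge-connected again. Galluccio and Proietti solved a single failure in O(m·α(m,n)) time, and asked whether all the failures can be handled faster than one at a time.

We prove that algorithms of their kind, namely (min,+) circuits, can gain at most a polylogarithmic factor in the worst case. Even when H is a cycle, such circuits need Ω(mn/log² n) additions, and Ω(mn) if m ≥ n^{1+ε} for a fixed ε > 0. For unrestricted randomized algorithms and polynomially bounded integer weights, improving on mn by a polynomial factor is equivalent to doing so for directed n-pairs shortest paths. Finally, for integer weights at most W we solve the problem exactly in O(mW log³ n) time. Under the k-Cycle Hypothesis, the exponent of W cannot be lowered.

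## 1. Introduction

Let G = (V,E) be an undirected graph with n vertices and m edges. Its vertices are the sites of a network, and its edges are the connections that can be activated, each at a nonnegative cost. Suppose that the network in operation is a 2-edge-connected spanning subgraph H. When an edge e of H fails, the network may acquire bridges, and one wants a cheapest set of new edges that eliminates them. Such a set exists if G is 3-edge-connected. An operator who plans ahead needs its cost for every e. We call this the *all-failures problem*.

Galluccio and Proietti [8] used the fact that the bridges of H − e lie on a path to solve one failure in O(m·α(m,n)) time, where α is the inverse Ackermann function. Only O(n) edges of H require a repair, so repeating their algorithm takes O(mn·α(m,n)) time. The interval graph algorithm of [4] removes the factor α. Improving on repetition is the open problem to which [8] gives the highest priority. We know of no better exact bound in the literature, even for unit weights.

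In this paper we determine how far repetition can be improved. The algorithm of [8] for one failure performs additions and takes minima in an order that depends only on the graph; that is, it is a (min,+) circuit. Let λ = log n / log(m/n). We prove unconditionally that, in the worst case, every such circuit for the all-failures problem has Ω(mn/λ²) additions. This holds at every density, when H is a cycle, and even if a relative error of 1/(10λ) is allowed. For m ≥ n^{1+ε}, with ε > 0 fixed, the bound is tight up to a constant factor (Theorem 4.3).

We then consider unrestricted algorithms. For polynomially bounded integer weights, the problem has a randomized O(mn^{1−ε})-time algorithm for some ε > 0 if and only if the directed n-pairs shortest paths problem of [6] has one (Theorem 5.3). For integer weights at most W, we give a deterministic O(mW log³ n)-time algorithm (Theorem 6.3). In particular, the question of [8] has a positive answer for unweighted graphs. Under the k-Cycle Hypothesis of [3], neither O(mn^{1−ε}) nor O(mW^{1−ε}) time is possible (Theorem 3.3).

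The closest earlier lower bound is due to Gawrychowski and Pokorski [9], for dynamic weighted interval scheduling. The idea of representing arcs by intervals and charging each in proportion to its span comes from there. Their reduction inserts and deletes intervals, whereas our instance is fixed and only the failed edge moves. Their bound assumes the Minimum Weight k-Clique Hypothesis, which has since been refuted, together with the APSP Hypothesis, by Alman and Vassilevska Williams [1]. We use neither hypothesis.

Our circuit bound uses the parse tree exchange method of Jerrum and Snir [10]. Komarath, Pandey and Rahul [12] used that method for fixed pattern graphs, and Jukna and Seiwert [11] studied approximating circuits. Our hard digraph is a sliding-window graph like those of Lincoln, Vassilevska Williams and Williams [13], who treated the densities m = Θ(n^{1+1/ℓ}) for integer ℓ.

Section 2 contains the definitions. Section 3 embeds acyclic digraphs into rings, and Section 4 proves the circuit bound. Section 5 gives the converse reduction, Section 6 treats small weights, and Section 7 lists open problems.

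## 2. Basic definitions

The edges of E ∖ E(H) are called *links*. An edge e of H is *vital* if H − e is not 2-edge-connected. A set of links is *feasible* for e if adding it makes H − e 2-edge-connected, and opt(e) is the minimum weight of a feasible set. The task is to compute opt(e) for all vital e. If H is a Hamiltonian cycle, we call it a *ring*. The input graph is simple, but auxiliary instances may have parallel edges. Logarithms are binary, and running times refer to the word RAM.

A *line* is a path, with its vertices ordered from left to right, together with weighted links. A link (u,v) with u < v *covers* the edges between u and v. A *cover of* [a,z] is a set of links covering all edges between a and z; if z ≤ a, the empty set is a cover. If H is a ring, a set is feasible for e exactly when it covers the path H − e.

Optimal covers can be taken inclusion-minimal. When a minimal cover is sorted by left endpoints, both left and right endpoints strictly increase, and each link starts no later than its predecessor ends.

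A *(min,+) circuit* for a fixed pair (G,H) is an acyclic network whose inputs are the link weights and real constants. Each gate computes the minimum or the sum of two arguments, and there is one output for each vital edge. The circuit *r-approximates* the problem if, for all nonnegative weights, the output for e lies between opt(e) and r·opt(e).

We shall use the following standard recurrence. Let U be a set of vertices of a line, and let a ∈ U. Define R_U(a,z) as the minimum weight of a cover of [a,z] by links whose left endpoints lie in U and are at least a. Put s_b(z) = 0 for z ≤ b, and s_b(z) = ∞ otherwise.

**Lemma 2.1.** *If μ links start in U, then all functions R_U(a,·), a ∈ U, can be obtained from the functions s_b by O(μ + |U| log |U| + |U|) operations. Each operation is a pointwise minimum or the addition of a link weight.*

*Proof.* Separating the first link of a minimal cover gives

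R_U(a,·) = min { s_a , min_{links (a,b)} [ w(a,b) + min { s_b , min_{u∈U, a<u≤b} R_U(u,·) } ] }.

Evaluate this for decreasing a. Maintain also the minimum over every block of 2^h consecutive elements of U already processed, for all h. Each innermost minimum is then the minimum of two blocks. ∎

## 3. Embedding acyclic digraphs into rings

Let D be a digraph on the vertices 1,…,N, without parallel arcs, in which every arc (u,v) has u < v. Let (s_i,t_i), for i = 1,…,p, be pairs of vertices with s_i < t_i.

Start from the cycle

a_1, b_1, a_2, b_2, …, a_p, b_p, z_1, …, z_N.

Keep the edges e_i = (a_i,b_i), and replace each other edge by a path of three edges. The resulting ring H has 3N + 4p vertices. We add three kinds of links, each with a positive *size*:

- an *arc link* (z_u,z_v) of size v − u for each arc (u,v) of D;
- two *access links* (b_i,z_{s_i}) and (a_i,z_{t_i}), of size N each, for each i;
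- a *filler link* of size 3N between every two vertices at distance two in H.

Arc and access links join vertices at distance at least three in H, so the resulting graph G is simple. The filler links make it 3-edge-connected.

Let τ_i = 2N + t_i − s_i. Call a set *tight* for e_i if it consists of the two access links of pair i and the arc links of a path from s_i to t_i in D.

**Lemma 3.1.** *Every feasible set for e_i has total size at least τ_i. The feasible sets of size τ_i are exactly the tight sets.*

*Proof.* Tight sets are feasible and have size τ_i. Conversely, let S be feasible with size at most τ_i. Since τ_i < 3N, it contains no filler link.

The path H − e_i runs from b_i to a_i, passing through z_1,…,z_N in this order. To cover its first and last edges, S must contain both access links of pair i. It cannot afford a third access link. Hence its arc links cover the stretch from z_{s_i} to z_{t_i}. Their total size is therefore at least t_i − s_i, with equality only if they partition that stretch. Such a partition is a path of D. ∎

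**Corollary 3.2.** *Give the arcs of D nonnegative integer lengths, and let M exceed the length of every path. Give each link the weight M·size, plus the length of its arc if it is an arc link. If s_i reaches t_i, then opt(e_i) = Mτ_i + dist(s_i,t_i). Otherwise opt(e_i) ≥ M(τ_i + 1).*

*Proof.* By Lemma 3.1, every feasible set that is not tight has size at least τ_i + 1. ∎

The *k-Cycle Hypothesis* [3] states that for every ε > 0 there is a k such that no randomized algorithm detects a k-cycle in a digraph with m arcs in O(m^{2−ε}) time. We know of no refutation of it.

**Theorem 3.3.** *Assume the k-Cycle Hypothesis, and let ε > 0. The all-failures problem cannot be solved in O(mn^{1−ε}) or in O(mW^{1−ε}) time, even if H is a ring and the link weights are integers in [1,W] with W ≤ n.*

*Proof.* Take a digraph with m arcs and no isolated vertices. As in [2], colour its vertices randomly with the residues modulo k, and keep only the arcs from a colour c to colour c + 1. A fixed k-cycle survives with probability at least k^{−k}.

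Split each vertex of colour 0 into a source and a sink, and make these a pair. The resulting digraph is acyclic, and some source reaches its own sink exactly when a k-cycle has survived.

Apply Corollary 3.2 with zero lengths and M = 1. The instance has O(m) vertices and edges, and W = 3N is at most its number of vertices. Either running time would thus detect k-cycles in O(m^{2−ε}) time for every fixed k (we may assume ε < 1). ∎

## 4. Bounding the size of (min,+) circuits

### 4.1. The hard instance

Fix positive integers ν, δ, ℓ with δ ≤ ν ≤ ℓδ, and put L = 2ℓ + 1. The digraph D has layers 0,…,L, each a copy of {0,1}^ν. An arc of *level* j joins σ in layer j to σ′ in layer j + 1 whenever the last ν − δ bits of σ are the first ν − δ bits of σ′. There is one pair for each σ, formed by its copies in layers 0 and L. Let (G,H) be the instance of Section 3.

For a cyclic string y of Lδ bits, its *window* j consists of the ν bits starting at position jδ. Thus window L equals window 0. The windows 0,…,L of y form a path between the two vertices of a pair, and every such path arises from exactly one y. Hence the tight sets correspond bijectively to the 2^{Lδ} cyclic strings.

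Write S_y for the tight set of y, and e_y for the edge it repairs. The set S_y consists of two access links and one arc link of each level.

### 4.2. Counting the additions

Fix a circuit that r-approximates this instance, with r < 1 + 1/(L+2). A *parse tree* of an output is obtained by unfolding the circuit into a tree, keeping one argument of each minimum and both arguments of each sum. Its leaves form a multiset of links and some constants. The output equals the minimum, over its parse trees, of the sum of the leaves.

**Lemma 4.1.** *The links of any parse tree of the output for e form a feasible set for e. Moreover, for each y, the output for e_y has a parse tree P_y whose multiset of links is exactly S_y.*

*Proof.* Let c be the sum of the constants of a parse tree. Setting all weights to zero shows that c ≥ 0. Now give weight 0 to the links of the tree and weight c + 1 to all others. Then opt(e) ≤ c, so the links of the tree contain a feasible set.

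For the second statement, give weight 1 to the links of S_y and weight L + 3 to all others. The output is at most r(L+2) < L + 3. A parse tree attaining it therefore uses only links of S_y, and has at most L + 2 link leaves. By Lemma 3.1, no proper subset of S_y is feasible. So each of the L + 2 links occurs exactly once. ∎

**Lemma 4.2.** *The circuit has at least 2^{2ν+δ} addition gates.*

*Proof.* In P_y, descend from the root as long as some child has more than ℓ arc links below it. The descent stops at an addition gate, which we call g(y). Let S_y^1 and S_y^2 be the sets of links below its first and second argument, and let S_y^3 be the rest of S_y. Each of the three parts has at most ℓ arc links.

Suppose that g(y) = g(y′), and let c ∈ {1,2}. In P_y, replace the subtree of argument c by the corresponding subtree of P_{y′}. This gives a parse tree for e_y with the multiset

Q = S_y − S_y^c + S_{y′}^c.

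By Lemmas 4.1 and 3.1, Q is at least as large in total size as S_y. Hence size(S_{y′}^c) ≥ size(S_y^c), and by symmetry equality holds. So Q has the minimum possible size. It therefore has no repeated link and is tight, say Q = S_{y″}.

Since Q has one arc link of each level, S_y^c and S_{y′}^c occupy the same levels. Thus the partition of the L levels into three classes depends only on the gate.

Regard the levels cyclically, and call j a *break* if levels j − 1 and j lie in different classes. At a break we can choose c ∈ {1,2} so that exactly one of these two levels lies in class c. In Q, one of the two arcs then comes from y and the other from y′. Each of these arcs determines window j of y″; this includes j = 0, because windows 0 and L coincide. Consequently y and y′ agree on window j at every break j.

The breaks cut the cyclic sequence of levels into runs of length at most ℓ, so there are at least three runs. A run of length h *contributes* the first min(ν, hδ) bits of the window at its start. Different runs contribute disjoint positions. Call a run *long* if hδ ≥ ν. The total contribution is at least 2ν + δ:

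- If at least two runs are long, two of them contribute 2ν, and a third run contributes at least δ.
- If exactly one run is long, it contributes ν. The others have total length at least ℓ + 1 and contribute at least (ℓ+1)δ ≥ ν + δ.
- If no run is long, the total is Lδ ≥ 2ν + δ.

Hence each gate equals g(y) for at most 2^{Lδ−2ν−δ} of the 2^{Lδ} strings y. ∎

**Theorem 4.3.** *Let n be sufficiently large, let 2n ≤ m ≤ n², and put λ = log n / log(m/n). There is a simple 3-edge-connected graph with at most n vertices and at most m edges, containing a ring H, for which every (min,+) circuit that (1 + 1/(10λ))-approximates the all-failures problem has Ω(mn/λ²) additions.*

*Conversely, every instance has an exact circuit with O(mn + n² log n) gates. Hence, for fixed ε > 0 and m ≥ n^{1+ε}, the worst-case circuit size is Θ(mn).*

*Proof.* Put δ₀ = ⌊log(m/n)⌋, ℓ = ⌈(log n)/δ₀⌉ and L = 2ℓ + 1. Then L + 2 ≤ 4λ + 5 ≤ 9λ, so the stated ratio is below 1 + 1/(L+2). Let ν be the largest integer with 20L·2^ν ≤ n, and put δ = min(δ₀,ν). Then δ ≤ ν ≤ ℓδ.

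The instance has (3L+7)2^ν ≤ n vertices. Its number of edges is

(6L+16)2^ν + L·2^{ν+δ} ≤ 3n/5 + m/20 ≤ m.

We have 2^ν > n/(40L). If δ = δ₀, then 2^δ > m/(2n). Otherwise m/n > n/(40L), where L = O(log n). For large n this forces λ ≤ 2, and so 2^δ = Ω(n) = Ω(m/n). In both cases Lemma 4.2 gives Ω(mn/λ²) additions.

For the upper bound, there are O(n) vital edges (see Lemma 5.1). For each of them, contracting the 2-edge-connected components of H − e leaves a line [8]. Lemma 2.1, evaluated at the last vertex of this line, gives a circuit with O(m + n log n) gates. ∎

## 5. Reducing the failures to queries on lines

The next two lemmas reduce an arbitrary instance to a form that does not change with the failure.

**Lemma 5.1.** *In O(m log n) time, the all-failures problem reduces to instances on rings having O(n) vertices and O(m) links in total. Their link weights are among the original ones.*

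*Proof.* Contract the 3-edge-connected components of H, which can be found in linear time [14]. The result is a cactus with O(n) edges. The 2-edge cuts of H are exactly the pairs of edges on a common cycle of the cactus [7]. So the vital edges are the edges of the cactus.

Deleting the edges of a cycle C splits the cactus into one part for each vertex of C. A link joining two different parts projects to a link of the ring C. Feasibility for an edge of C depends only on these projections.

Root the cactus. For a nonroot vertex x, consider the cycle through x that leads towards the root, and let the *parent* of x be the vertex of this cycle nearest to the root. A link determines a path in the resulting tree. Each edge (x, parent(x)) of this path gives a projection with the same endpoints. The only exception occurs when the two topmost edges belong to the same cycle; together they then give one projection, joining their lower endpoints.

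Keep the at most m exceptional projections and, for each x, a cheapest projection joining x to its parent. Computing the latter amounts to O(m) minimum updates on vertical tree paths. The usual table of 2^h-th ancestors performs these in O(m log n) time. ∎

A *three-part line* consists of consecutive nonempty parts A, B, A′, with no link between A and A′. A *query* (a,a′) ∈ A × A′ asks for the minimum weight V(a,a′) of a cover of [a,a′] by links contained in [a,a′].

**Lemma 5.2.** *In O(m log² n) time, an instance on a ring reduces to O(n log n) queries on three-part lines having O(n log n) vertices and O(m log n) links in total. If every ring edge has a parallel link, so does every edge inside each part B.*

*Proof.* Number the ring v_1,…,v_n. Solve the failure of (v_n,v_1) directly by Lemma 2.1. Build a balanced binary tree whose nodes are intervals of v_1,…,v_n.

Consider the failure of e = (v_i,v_{i+1}). A link *straddles* e if one endpoint has index at most i and the other has a larger index. Every feasible set contains a straddling link, because it must cover (v_n,v_1).

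Let T be a node with left child A and right child B. Form the line ABA′, where A′ is a copy of A and u′ denotes the copy of u. Let b* be the last vertex of B, and a* the first vertex of A′. Each link with an endpoint in T has the following *images*, of the same weight; loops are discarded.

- A link inside B is kept. A link inside A is kept and is also copied into A′.
- A link (u,v) with u ∈ A and v ∈ B gives (u,v) and (v,u′).
- A link from u ∈ T to a vertex outside T gives (u,b*). If u ∈ A, it also gives (a*,u′).

For v_i ∈ A, consider the segment [v_{i+1}, v_i′]. It is the path H − e, with the stretch from the end of B to the beginning of A replaced by the single edge (b*,a*). By inspection of the three cases, an image contained in the segment covers only edges whose counterparts are covered by the original link. Thus any cover of the segment by contained links yields a feasible set of no greater weight.

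Conversely, let S be feasible. Suppose that T is the lowest node containing both endpoints of some straddling link of S, and that v_i ∈ A. Then S has no straddling link inside A. It has one between A and B, and an image of that link covers (b*,a*).

Every other edge of the segment is covered in H − e by a link of S with an endpoint in T. That link has an image which is contained in the segment and covers the edge. Each link of S has at most one image contained in the segment. So the segment has a cover of weight at most w(S).

The case v_i ∈ B is handled by the same construction with the numbering reversed. Therefore opt(e) is the minimum of the values of its segments, over the O(log n) nodes containing e.

All these segments are queries, except that of the edge joining the two children of T. This single segment per line is solved directly by Lemma 2.1. Each vertex and link takes part in O(log n) lines, which gives the stated bounds. ∎

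A minimal cover S for a query consists, in sorted order, of three groups: the links S_A starting in A, the links S_B inside B, and the links S_{A′} ending in A′. Let x ∈ B be the last endpoint of S_A, and let y ∈ B be the first endpoint of S_{A′}. Then S_B covers [x,y].

The *n-pairs shortest paths problem* asks for the distances of n given pairs in a digraph with n vertices and m ≥ n arcs. Call an algorithm *fast* if, for some ε > 0, it runs in O(mn^{1−ε}) time on all instances with polynomially bounded nonnegative integer weights. Randomization with bounded error is allowed.

**Theorem 5.3.** *The following are equivalent:*

1. *The all-failures problem has a fast algorithm.*
2. *The all-failures problem on rings has a fast algorithm.*
3. *The directed n-pairs shortest paths problem has a fast algorithm.*

*Proof.* Clearly (1) implies (2).

Assume (2) with exponent ε, and let h = ⌈n^{ε/3}⌉. With high probability, a random sample of O((n/h) log n) vertices meets, for each pair, a fixed shortest path whenever that path has more than h arcs. Running Dijkstra's algorithm to and from the sample handles these pairs.

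For paths with at most h arcs, take h + 1 layered copies of the vertex set. Between consecutive layers put copies of the arcs, and a zero-length arc between the two copies of each vertex. Now apply Corollary 3.2. The total time is

O((mn/h) log² n + hm(hn)^{1−ε}),

which proves (3).

Assume (3). We turn each three-part line of Lemmas 5.1 and 5.2 into a digraph as follows.

- For each interval of A whose length is a power of two, create a node with zero-length arcs to its two halves. The intervals of length one are the vertices of A.
- A link (a,b) with a ∈ A gives arcs of length w(a,b) from a to at most two intervals whose union is {u ∈ A : a < u ≤ b}. If b ∈ B, it also gives an arc of this length from a to b.
- Treat A′ by the mirror image of this construction, with the arcs reversed.
- Direct each link inside B to the right. Give each vertex of B other than the first a zero-length arc to its predecessor.

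The links used by a path from a to a′ are contained in [a,a′] and cover it. Conversely, the sorted links of a minimal cover give such a path. Hence the distance from a to a′ is V(a,a′).

Altogether we obtain O(n log n) pairs in a digraph with O(n log² n) vertices and O(m log² n) arcs. This proves (1). ∎

Alman and Vassilevska Williams [1] show that, for some ε > 0, all distances in an N-vertex digraph with polynomially bounded integer lengths can be computed in O(N^{3−ε}) time. Applying their algorithm to the last digraph gives the following consequence.

**Corollary 5.4.** *For polynomially bounded nonnegative integer weights, the all-failures problem can be solved in randomized O(n^{3−ε}) time for some ε > 0.*

Thus, for dense graphs, the restriction to circuits in Theorem 4.3 is necessary.

## 6. Handling small integer weights

Let the weights be integers in [0,W], with W ≥ 1. In each ring of Lemma 5.1, add a link of weight W + 1 parallel to every edge. This changes no optimum, since after a failure every remaining edge is covered by some original link. Replace W by W + 1. It remains to answer the queries on a three-part line in which every edge inside B has a parallel link.

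### 6.1. Description of the algorithm

For x,y ∈ B, let d(x,y) be the minimum weight of a cover of [x,y] by links inside B. Let b₀ be the first vertex of B, and put φ(z) = 1 + d(b₀,z). This function is finite and nondecreasing, and can be computed by the mirror image of Lemma 2.1.

**Lemma 6.1.** *For x ≤ y in B,*

φ(y) − φ(x) ≤ d(x,y) ≤ φ(y) − φ(x) + W.

*In particular, φ increases by at most W along any link inside B.*

*Proof.* The first inequality follows by joining covers of [b₀,x] and [x,y]. For the second, assume x < y and take a minimal optimal cover of [b₀,y]. Let I be its first link ending after x. The links up to I cover [b₀,x], and the links from I onwards cover [x,y]. Only I is counted twice. ∎

For a ∈ A, let X(a) be the last vertex of B joined by a link to a vertex of A at or after a. For a′ ∈ A′, let Y(a′) be the first vertex of B joined by a link to a vertex of A′ at or before a′. If either is undefined, then V(a,a′) = ∞.

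Extend φ by setting φ(a) = φ(X(a)) and φ(a′) = φ(Y(a′)), wherever these are defined. The extension is monotone on each of the three parts.

A *frame* is a pair (U,Z), where U is a set of vertices and Z is an interval of B. We use the following frames:

- the *global frame*, in which U is the whole line and Z = B;
- for each t = qW·2^j ≤ max φ, with q odd and positive and j ≥ 0, the *frame of t*, given by

U = {u : |φ(u) − t| ≤ (2^j + 3)W},  Z = {z ∈ B : t ≤ φ(z) ≤ t + W}.

Frames with empty Z are ignored. For a ∈ U ∩ A, let F_a be the restriction to Z of the function R_U(a,·) on the line AB. For a′ ∈ U ∩ A′, let F′_{a′} be the mirror image function on the line BA′. Thus F′_{a′}(z) is the minimum weight of a cover of [z,a′] by links whose right endpoints lie in U and are at most a′.

We store only part of each function. The *profile* of a nondecreasing function f on Z consists of min f and, for each c = 0,…,4W, the last z with f(z) ≤ min f + c. The identically infinite function has a special symbol, and nonincreasing functions are treated symmetrically. A profile determines f wherever f ≤ min f + 4W.

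The profile of a pointwise minimum can be computed from the two profiles in O(W) time. Indeed, every threshold needed is at most 4W above the minimum of either function. Adding a constant only shifts the stored minimum. So Lemma 2.1 can be carried out on profiles, at a cost of O(W) per operation. The algorithm does this in every frame, in both directions.

A query (a,a′) is *near* if φ(a′) < φ(a) + W, and it then uses the global frame. Otherwise it is *far*, and the interval [φ(a),φ(a′)] contains a multiple of W. Choose such a multiple t = qW·2^j with q odd and j maximum, and use the frame of t. Since φ ≥ 1 and j is maximum,

t − 2^jW < φ(a) ≤ t ≤ φ(a′) < t + 2^jW.  (1)

In particular, a and a′ belong to U.

The answer returned is the minimum of F_a(z) + F′_{a′}(z) over the vertices z at which both profiles determine a finite value. Merging the two profiles finds it in O(W) time.

### 6.2. Correctness of the algorithm

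**Lemma 6.2.** *The algorithm returns V(a,a′).*

*Proof.* Every sum considered is the total weight of covers of [a,z] and [z,a′] by links contained in [a,a′]. So it is at least V(a,a′).

For the other direction, suppose that V(a,a′) is finite. Let S be a minimal optimal cover, with S_A, S_B, S_{A′}, x and y as in Section 5. We shall find z* ∈ Z and a partition of S into S⁻ and S⁺ such that

F_a(z*) ≤ w(S⁻) ≤ min F_a + 4W,  F′_{a′}(z*) ≤ w(S⁺) ≤ min F′_{a′} + 4W.  (2)

Both profiles then determine their values at z*, and the sum of these values is at most w(S).

*Near queries.* Take z* = x, S⁻ = S_A and S⁺ = S ∖ S_A. The left inequalities in (2) are immediate.

Now take covers attaining min F_a and min F′_{a′}. Add a link reaching X(a), a link leaving Y(a′), and an optimal cover of [X(a),Y(a′)] inside B. By Lemma 6.1, this last cover costs at most 2W. The union covers [a,a′], so

w(S) ≤ min F_a + min F′_{a′} + 4W.

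Since w(S⁻) ≥ min F_a and w(S⁺) ≥ min F′_{a′}, the right inequalities follow.

*Far queries.* Here x ≤ X(a) < Y(a′) ≤ y. We could replace S_B by a link reaching X(a) and an optimal cover of [X(a),y]. Optimality of S and Lemma 6.1 therefore give

φ(y) − φ(x) ≤ w(S_B) ≤ 2W + φ(y) − φ(a).

Thus φ(x) ≥ φ(a) − 2W. Symmetrically, φ(y) ≤ φ(a′) + 2W.

We next check that the relevant endpoints of S lie in U.

- If u is the left endpoint of a link of S_A, then x ≤ X(u) ≤ X(a).
- If v is the right endpoint of a link of S_{A′}, then Y(a′) ≤ Y(v) ≤ y.
- Each link of S_B ends after x and starts before y. By Lemma 6.1, the values of φ at both its endpoints lie in [φ(x) − W, φ(y) + W].

At all these endpoints, φ lies in [φ(a) − 3W, φ(a′) + 3W]. By (1), they belong to U.

Consider x followed by the right endpoints of S_B, in increasing order. Along this sequence φ starts at a value at most t, ends at a value at least t, and increases by at most W at each step. Let z* be the first term with φ(z*) ≥ t. Then z* ∈ Z.

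Let S⁻ consist of the links of S ending at or before z*, and let S⁺ be the rest. These sets cover [a,z*] and [z*,a′], respectively. Their relevant endpoints lie in U, which proves the left inequalities in (2).

Finally, d(z,z*) ≤ 2W for every z ∈ Z, by Lemma 6.1. We could replace S⁻ by a cover attaining F_a(z) together with a cover of [z,z*]. Hence w(S⁻) ≤ F_a(z) + 2W for every z ∈ Z. The argument for S⁺ is symmetric. ∎

### 6.3. Analysis of the algorithm

**Theorem 6.3.** *If the link weights are integers in [0,W], with W ≥ 1, the all-failures problem can be solved deterministically in O(mW log³ n) time. In particular, the unweighted problem takes O(m log³ n) time.*

*Proof.* Correctness follows from Lemmas 5.1, 5.2 and 6.2.

Consider a line with k vertices and links in total. Since φ ≤ 1 + |B|W, there are O(log n) possible values of j. For fixed j, the values t are 2^{j+1}W apart, so each vertex belongs to O(1) of the corresponding sets U. Each U is a union of at most three intervals, which can be found by binary search.

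By Lemma 2.1, all frames of the line take O(kW log² n) time. The values k sum to O(m log n), and the O(n log n) queries take O(W + log n) time each. ∎

The repairs themselves can also be stored. With each profile entry, keep a pointer to a linked list of links witnessing it. Taking a minimum copies a pointer, and adding a link weight prepends that link. The time bound is unchanged, and an optimal set for any failure can then be listed in time proportional to its size.

## 7. Conclusions

For arbitrary weights, treating the failures one at a time is optimal among (min,+) circuits up to a polylogarithmic factor. It is optimal up to a constant factor when m ≥ n^{1+ε}. For small integer weights, all failures together cost only O(W log³ n) time per edge. The circuit bound does not cover subtraction or branching, and the time bounds of Theorem 3.3 are conditional.

Three questions remain open.

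1. Can the factor λ² in Theorem 4.3 be removed for graphs with O(n) edges?
2. Our conditional bound uses instances with W = Θ(n). Is mW also the right bound on sparse graphs with W = n^γ, for each fixed 0 < γ < 1?
3. Is it easier to find only the most expensive failure than to compute the costs of all of them?
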